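# Computational Differential Privacy with Santha–Vazirani Randomness Is Statistical

Claude

*Autonomous unpublished manuscript*

## Abstract

Dodis, López-Alt, Mironov and Vadhan (CRYPTO'12) showed that differential privacy, unlike encryption, can be achieved with coins from a $\gamma$-Santha–Vazirani (SV) source. Their mechanism is statistically private and is run by a trusted curator. With perfect coins, cryptography offers more: *computational* differential privacy (CDP) can remove the curator and beat statistical lower bounds.

We ask whether these gains survive imperfect randomness, and show that for SV sources they do not. Fix any constant $\gamma>0$ and any $\varepsilon=O(\log\kappa)$, where $\kappa$ is the security parameter. Suppose a polynomial-size mechanism is $\varepsilon$-CDP, against non-uniform adversaries and with negligible $\delta$, under every $\gamma$-SV distribution that can be efficiently sampled bit by bit. We prove that the *same mechanism* is then *statistically* private, with the *same* $\varepsilon$ and negligible $\delta$. This holds under uniform coins and under every such distribution of smaller constant bias. The proof is unconditional. If exponentially secure pseudorandom generators exist, the statement fails for every $\gamma=o(1)$.

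For constant $\varepsilon$, we also obtain lower bounds for efficient protocols over public channels whose randomness, including any trusted setup, comes from one SV source. Whatever cryptography they use, $n$ parties cannot privately sum their bits with error $o(n/\sqrt{\log n})$, and two parties cannot privately compute an $n$-bit inner product with error $o(\sqrt{n/\log n})$.

## 1 Introduction

Privacy guarantees are usually proved for uniform coins, while physical generators only promise some unpredictability. The basic model of this gap is the Santha–Vazirani source [SV86], in which every bit may have bias up to $\gamma$, chosen as a function of the earlier bits. No deterministic procedure can reduce this bias.

For traditional privacy, the consequences are severe. SV sources do not suffice for unconditionally secure encryption [MP90], nor for computationally secure encryption, commitment or zero knowledge [DOPS04]. Austrin et al. [ACM+14] showed that even an *efficient* tamperer breaks these primitives with advantage $\Omega(\gamma)$. Differential privacy [DMNS06] is an exception. Dodis, López-Alt, Mironov and Vadhan [DLMV12] gave accurate and private mechanisms for low-sensitivity queries that tolerate every $\gamma<1$, although negative results return for less structured sources [DY15].

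**Computational Privacy with Imperfect Randomness?** The mechanism of [DLMV12] needs a curator who sees the whole database. Without one, statistical privacy forces error about $\sqrt n$, both for summing the bits of $n$ parties over public channels [BNO08, CSS12] and for two-party inner product [MMP+10, HMST22]. The standard remedy is computational differential privacy [BNO08, MPRV09], under which secure computation recovers the curator's error $O(1/\varepsilon)$. Under strong assumptions, CDP also lets a single curator solve tasks that are impossible with statistical privacy [GIK+23].

It may seem that [DOPS04, ACM+14] already rule this out for SV sources. But an advantage of order $\gamma$, while fatal for encryption, is compatible with differential privacy. Indeed, the distributions used for the lower bounds of [DOPS04, DLMV12] turn any $\varepsilon$-CDP mechanism into an $(\varepsilon+O(\gamma))$-CDP one. For $\varepsilon=1$ and a tiny bias, this leaves room to hope that cryptography works almost as well as before.

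> **Main Question:** Can cryptography help differential privacy when the coins come from an SV source?

**Our Main Result.** The answer is no, for every constant bias and every $\varepsilon=O(\log\kappa)$. If a polynomial-size mechanism is $\varepsilon$-CDP under all efficient $\gamma$-SV distributions, then it is statistically $(\varepsilon,\mathrm{negl})$-private under uniform coins, and under all efficient SV distributions of smaller constant bias (Theorem 4.4). Put differently, a small influence on the coins lets an efficient observer expose any non-negligible privacy violation visible to an unbounded one.

Earlier conversions from computational to statistical privacy, with perfect coins, restrict either the task or the way cryptography is used [GKY11, BCV16]. Ours restricts neither. The mechanism may also preprocess its coins in any efficient way, for example with a condenser [DMOZ23] and a pseudorandom generator.

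The theorem also strengthens the known impossibility results for traditional primitives at constant bias. Perfectly correct public-key encryption and perfectly binding commitment cannot even keep the adversary's likelihood ratio below a fixed polynomial (Corollary 4.5).

**The Attack.** As the tape is revealed bit by bit, the eventual output $z$ at some point acquires noticeable conditional probability. At that prefix, we can estimate its probability under both neighboring databases by sampling. A statistical violation is bounded by a sum of such local, efficiently recognizable violations.

The source sees these local violations, but the distinguisher sees only $z$. The two therefore agree on a sparse random set of outputs, and the source steers towards this set when it sees a violation. The difficulty is to steer without distorting the likelihood ratio we want to expose. Our *flat boosting* lemma (Lemma 3.1) multiplies the probability of every tape in a rare event by the same large factor, and that of no other tape by more.

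**Life Without a Curator.** The same attack reveals more structure. A mechanism as above stays statistically $(4\varepsilon,\delta)$-private, for any inverse polynomial $\delta$, even if it publishes a prefix of its tape that makes its output inverse-polynomially likely (Theorem 5.1).

For constant $\varepsilon$, this gives lower bounds over public channels that hold even with pre-shared keys or any other setup derived from the source. Summing $n$ parties' bits needs error $\Omega(n/\sqrt{\log n})$ (Theorem 6.2), and two-party inner product needs error $\Omega(\sqrt{n/\log n})$ (Theorem 6.3). By [DLMV12], a curator with the same source achieves constant error.

**How Much Bias Is Needed?** For constant $\varepsilon$, bias $\Omega(1/\log\kappa)$ already forces statistical $(\varepsilon,o(1))$-privacy under uniform coins. Assuming exponentially secure pseudorandom generators, neither this threshold nor the constant bias needed for negligible $\delta$ can be lowered (Proposition 7.1).

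**Scope and Earlier Ideas.** Our adversaries are non-uniform. As in [DLMV12], the distribution of the coins may depend on the mechanism and on the pair of neighbors, but not on which neighbor is used. The distributed results concern one joint source, since independent sources permit extraction [DO03]. We leave open whether statistical privacy follows for the bias $\gamma$ itself.

Random hash tests appear in [DOPS04, ACM+14], and tampering by rejection sampling in [MMM19]. The weight in Lemma 3.1 is an efficiently computable form of the Coifman–Rochberg weight from harmonic analysis [CR80]. Section 6 uses two ideas of [MMP+10]: the posterior of a private mechanism's input is an SV distribution, and inner products of such distributions obey a moment bound.

## 2 Efficient Sources and Computational Privacy

**Notation.** A *tape* is a string $r\in\{0,1\}^N$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. The empty string is allowed, so a tape has $N+1$ prefixes. For a distribution $\mathsf R$ on tapes, $\mathsf R[u]$ is the probability that $u\preceq r$, and $\mathsf R[E\mid u]$ is the probability of $E$ given this event. The uniform distribution is $\mathsf U$. The size of a circuit is at least its input and output length. "Inverse polynomial" means at least $\kappa^{-O(1)}$.

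### 2.1 Efficient Sources

**Definition 2.1.** Let $0\le\gamma<1$. A distribution on tapes is *$\gamma$-SV* if, given any proper prefix, the next bit is $0$ with probability in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$. It belongs to $\mathcal{SV}(\gamma,S)$ if, in addition, a randomized circuit of size $S$ maps each proper prefix to a sample of the next bit.

Under such distributions, conditional probabilities can be estimated everywhere at once.

**Lemma 2.2.** *Let $\mathsf R\in\mathcal{SV}(\gamma,S)$, let $F:\{0,1\}^N\to\{0,1\}^\ell$ have size $S$, and let $0<\xi<1$. There is a deterministic circuit of size $\mathrm{poly}(S,1/\xi)$ that estimates $\mathsf R[F=z\mid v]$ within $\xi$ for every pair $(v,z)$. The estimates are exact when $|v|=N$. They are multiples of $1/T$ in $[0,1]$, where $T=\lceil (N+\ell+2)/\xi^2\rceil$.*

*Proof.* Draw $T$ independent coin sequences for the sampler. Use each to complete $v$ to a tape, and return the fraction of completions with $F=z$. By Hoeffding's inequality, some estimate is off by more than $\xi$ with probability at most $2^{N+1+\ell}\cdot2e^{-2T\xi^2}<1$. Hard-wire a good choice of the sequences. ∎

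Since estimates take only $T+1$ values, any predicate of two estimates can be hard-wired as a table. We use this to compare estimates with real thresholds.

### 2.2 Computational and Statistical Privacy

An *efficient mechanism* is a family of $\mathrm{poly}(\kappa)$-size circuits mapping a database $D$ and a tape $r$ to an output $M(D;r)\in\{0,1\}^\ell$. Databases carry an arbitrary symmetric neighbor relation. For an ordered pair of neighbors $D,D'$, we write $F=M(D;\cdot)$ and $F'=M(D';\cdot)$.

Fix $\varepsilon\ge0$. The *advantage* of a set $A\subseteq\{0,1\}^\ell$ under $\mathsf R$ is
$$\mathrm{adv}(\mathsf R,A)=\mathsf R[F\in A]-e^\varepsilon\,\mathsf R[F'\in A].$$
The *defect* under $\mathsf R$ is the maximum advantage over all sets $A$. Thus ordinary $(\varepsilon,\delta)$-differential privacy says that all neighbors have defect at most $\delta$ under $\mathsf U$. A *$\gamma$-attack of size $S$* is a pair $(\mathsf R,A)$ with $\mathsf R\in\mathcal{SV}(\gamma,S)$ and $A$ decided by a circuit of size $S$.

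**Definition 2.3.** $M$ is *$\varepsilon$-CDP for bias $\gamma$* if for every polynomial $S$ there is a negligible $\delta$ such that, for all neighbors, every $\gamma$-attack of size $S(\kappa)$ has advantage at most $\delta(\kappa)$.

$M$ is *$\varepsilon$-SDP for bias $\gamma$* if for every polynomial $S$ there is a negligible $\delta$ such that, for all neighbors, the defect under every $\mathsf R\in\mathcal{SV}(\gamma,S(\kappa))$ is at most $\delta(\kappa)$.

For $\gamma=0$, these are the indistinguishability-based CDP of [MPRV09] and ordinary $(\varepsilon,\mathrm{negl})$-differential privacy.

## 3 Naive Attacks and Flat Boosting

Suppose a mechanism has a large defect. We first explain why two natural attacks fail to exploit it.

**First Attempt.** One could use the semi-flat distributions of [DOPS04, DLMV12]. These change the probability of each tape by a factor in $[1-\gamma,1+\gamma]$. They therefore change $\varepsilon$ by at most $\ln\frac{1+\gamma}{1-\gamma}$, however large the defect is. We need to change some probabilities by large factors, which is possible only for rare events.

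**Second Attempt.** The attack of [MMM19] raises the probability of a recognizable event from $\theta$ to about $\theta^{1-\gamma}$. This guarantee does not say how the added probability is spread. If the tapes producing $z$ on $D'$ gain more than those producing $z$ on $D$, the violation may disappear.

The next lemma supplies the missing control. Throughout Sections 3 and 4, let
$$0\le\gamma_0<\gamma<1,\qquad s=\tfrac12(\gamma-\gamma_0)(1-\gamma_0).$$
Here $\gamma_0$ is the bias of the distribution we start from. For uniform coins, $s=\gamma/2$.

**Lemma 3.1 (Flat boosting).** *Let $\mathsf R\in\mathcal{SV}(\gamma_0,S)$, let $E\subseteq\{0,1\}^N$ be decided in size $S$, and let $0<\theta<1$. There is a function $w:\{0,1\}^N\to[\theta/2,1]$ such that:*

1. *$w(r)=1$ for every $r\in E$;*
2. *$w(r)\le\big(\theta+\max_{u\preceq r}\mathsf R[E\mid u]\big)^s$ for every $r$;*
3. *the distribution $\mathsf R_w$ proportional to $w(r)\mathsf R[r]$ is within statistical distance $\theta^2/2$ of a member of $\mathcal{SV}(\gamma,\mathrm{poly}(S,1/\theta,1/s))$.*

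*Proof.* Put $g=\gamma-\gamma_0$ and $x_u=\mathsf R[E\mid u]$. Let $\hat x_u$ be the estimate from Lemma 2.2 with accuracy $\theta$, and define
$$m_v=\max\Big(\theta,\ \max_{u\preceq v}\hat x_u\Big).$$
Let $w(r)$ be $m_r^s$ rounded down to $O(\log(2/(g\theta)))$ binary digits, so that
$$e^{-g/2}m_r^s\le w(r)\le m_r^s.$$
Since $m_r$ takes polynomially many values, $w$ is computable with a table. Clearly $\theta/2\le w\le1$. Item 1 holds because $\hat x_r=1$ on $E$, and item 2 follows from the accuracy of the estimates.

*The distribution $\mathsf R_w$ is $\gamma$-SV.* Fix $v$ with $|v|<N$ and a bit $b$. We have $x_v\le m_v+\theta\le2m_v$. The bit $b$ follows $v$ with probability at least $(1-\gamma_0)/2$, so
$$x_{vb}\le \frac{4m_v}{1-\gamma_0}.$$

Draw $r$ from $\mathsf R$ conditioned on $vb$, and put $C=5/(1-\gamma_0)$. If $m_r>t\,m_v$ for some $t\ge C$, then some $u$ with $vb\preceq u\preceq r$ has $x_u\ge(t-1)m_v$. Along $r$, the values $x_u$ form a nonnegative martingale. The maximal inequality therefore gives
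$$\Pr[m_r>t\,m_v]\le\frac4{(1-\gamma_0)(t-1)}\le\frac Ct.$$
Integrating this tail, and using $s\le1/2$,
$$\mathbb E\big[(m_r/m_v)^s\big]\le\frac{C^s}{1-s}\le(4C)^s\le e^{3g/2}.$$
The last step uses $y\ln(20/y)\le\ln20<3$ for $y=1-\gamma_0\in(0,1]$.

Since also $m_r\ge m_v$, both $\mathbb E[w\mid v0]$ and $\mathbb E[w\mid v1]$ lie between $e^{-g/2}m_v^s$ and $e^{3g/2}m_v^s$. Passing from $\mathsf R$ to $\mathsf R_w$ multiplies the odds of the next bit by the ratio of these two expectations. The absolute log-odds under $\mathsf R_w$ is thus at most
$$\ln\frac{1+\gamma_0}{1-\gamma_0}+2g\le\ln\frac{1+\gamma}{1-\gamma}.$$

*Sampling.* Given $v$, complete it to a tape $r$ using $\mathsf R$, and accept with probability $w(r)$. Make up to $\lceil(2/\theta)\ln(2N/\theta^2)\rceil$ trials, and output the bit following $v$ in the first accepted tape. If no tape is accepted, output a fair bit.

The output is a mixture of a fair bit and the next bit of $\mathsf R_w$. Hence the sampled distribution is exactly $\gamma$-SV. The probability that the fair bit is used in any of the $N$ steps is at most $\theta^2/2$. ∎

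## 4 From Computational to Statistical Privacy

Fix $F,F':\{0,1\}^N\to\{0,1\}^\ell$ and a $\gamma_0$-SV distribution $\mathsf R$. Write
$$p_v(z)=\mathsf R[F=z\mid v],\qquad q_v(z)=\mathsf R[F'=z\mid v].$$
We compare these quantities at prefixes reached before $z$ has become too likely.

**Definition 4.1.** Let $\mathcal C$ be a set of pairs $(v,z)$, and let $\mathcal C_z=\{v:(v,z)\in\mathcal C\}$. We call $\mathcal C$ a *$\theta$-cut* if every $\mathcal C_z$ is prefix-free, and $p_u(z)\le\theta$ whenever $u\prec v\in\mathcal C_z$. Its *gain* is
$$\mathrm{gain}(\mathcal C)=\sum_{(v,z)\in\mathcal C}\mathsf R[v]\,\big(p_v(z)-e^\varepsilon q_v(z)\big).$$

The gain is the advantage of a test that may look at the tape as well as the output. The next lemma removes the need to see the tape.

**Lemma 4.2.** *Let $\theta=2^{-j}$ for an integer $j\ge1$, and put $\rho=((N+3)\theta)^s$. Suppose that $\mathsf R\in\mathcal{SV}(\gamma_0,S)$, that $F$ has size $S$, and that $\mathcal C$ is a $\theta$-cut decided in size $S$. Then some $\gamma$-attack of size $\mathrm{poly}(S,1/\theta,1/s)$ has advantage at least*
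$$\theta\,\big(\mathrm{gain}(\mathcal C)-2e^\varepsilon\rho\big).$$

*Proof.* We may assume the bound is positive, since the empty set has advantage $0$. Let $h:\{0,1\}^\ell\to\{0,1\}^j$ be a random affine map over $\mathbb F_2$, and let $A=h^{-1}(0)$. The events $z\in A$ are pairwise independent and have probability $\theta$. Define
$$E_z=\{r:F(r)=z\text{ and $r$ has a prefix in }\mathcal C_z\},\qquad E=\bigcup_{z\in A}E_z.$$
The sets $E_z$ are disjoint, and $E$ is efficiently decidable. For each $h$, let $w$ be the weight that Lemma 3.1 gives for $E$.

Since $w=1$ on $E$,
$$\mathbb E_h\,\mathbb E_{r\leftarrow\mathsf R}\big[w(r)\mathbf 1_{F(r)\in A}\big]\ \ge\ \mathbb E_h\,\mathsf R[E]\ =\ \theta\sum_{(v,z)\in\mathcal C}\mathsf R[v]\,p_v(z).\tag{4.1}$$

To bound the corresponding quantity for $F'$, fix $r$, put $z=F'(r)$, and condition on $z\in A$. There are two cases.

*Case 1: $r$ has a prefix in $\mathcal C_z$.* We use $w(r)\le1$. These tapes have total probability $\sum_{\mathcal C}\mathsf R[v]q_v(z)$.

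*Case 2: $r$ has no prefix in $\mathcal C_z$.* We claim that $\mathsf R[E_z\mid u]\le\theta$ for every $u\preceq r$. If this probability is nonzero, some $v\in\mathcal C_z$ is comparable with $u$. Since $v$ is not a prefix of $r$, we have $u\prec v$. Hence $\mathsf R[E_z\mid u]\le p_u(z)\le\theta$, as claimed.

Now let
$$Y=\sum_{u\preceq r}\ \sum_{z'\in A\setminus\{z\}}\mathsf R[E_{z'}\mid u].$$
Pairwise independence and disjointness give $\mathbb E_h[Y\mid z\in A]\le(N+1)\theta$. By item 2 of Lemma 3.1, $w(r)\le(2\theta+Y)^s$. Concavity then gives $\mathbb E_h[w(r)\mid z\in A]\le\rho$.

Together, the two cases give
$$\mathbb E_h\,\mathbb E_{r\leftarrow\mathsf R}\big[w(r)\mathbf 1_{F'(r)\in A}\big]\ \le\ \theta\Big(\rho+\sum_{(v,z)\in\mathcal C}\mathsf R[v]\,q_v(z)\Big).\tag{4.2}$$
By (4.1) and (4.2), some $h$ satisfies
$$\mathbb E_{r\leftarrow\mathsf R}\Big[w(r)\big(\mathbf 1_{F(r)\in A}-e^\varepsilon\mathbf 1_{F'(r)\in A}\big)\Big]\ge\theta\big(\mathrm{gain}(\mathcal C)-e^\varepsilon\rho\big)>0.$$
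Dividing by $\mathbb E_{\mathsf R}[w]\le1$ shows that $\mathrm{adv}(\mathsf R_w,A)$ is at least as large. Replacing $\mathsf R_w$ by its efficient approximation costs at most $(1+e^\varepsilon)\theta^2/2\le e^\varepsilon\theta\rho$. ∎

It remains to show that some efficiently decidable cut captures almost all of the defect.

**Theorem 4.3.** *Let $F,F'$ have size $S$, and suppose their defect under some $\mathsf R\in\mathcal{SV}(\gamma_0,S)$ is at least $\Delta>0$. Let $\theta$ be the largest power of two with*
$$\theta\le\frac1{N+3}\Big(\frac{\Delta}{6e^\varepsilon}\Big)^{1/s}.$$
*Then some $\gamma$-attack of size $\mathrm{poly}(S,1/\theta)$ has advantage at least $\theta\Delta/2$.*

*Proof.* Take estimates $\hat p,\hat q$ with accuracy $\xi=\theta^2/8\le\theta/4$. Let $\mathcal C^0$ consist of the pairs $(v,z)$ such that $\hat p_v(z)\ge\theta/2$ and $\hat p_u(z)<\theta/2$ for all $u\prec v$. This is a $\theta$-cut, and $p_v(z)\ge\theta/4$ on it.

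If $F(r)=z$, then $\hat p_r(z)=1$, so $r$ has exactly one prefix in $\mathcal C^0_z$. Any tape has at most one such prefix. Therefore
$$\sum_{v\in\mathcal C^0_z}\mathsf R[v]p_v(z)=\mathsf R[F=z],\qquad\sum_{v\in\mathcal C^0_z}\mathsf R[v]q_v(z)\le\mathsf R[F'=z].$$
Summing the equality over $z$ gives $\sum_{(v,z)\in\mathcal C^0}\mathsf R[v]\le4/\theta$. Summing both relations over a set that attains the defect gives
$$\Delta\le\sum_{(v,z)\in\mathcal C^0}\mathsf R[v]\,\max\big(0,\ p_v(z)-e^\varepsilon q_v(z)\big).$$

Let $\mathcal C\subseteq\mathcal C^0$ keep the pairs with $\hat p_v(z)>e^\varepsilon\hat q_v(z)$. It is an efficiently decidable $\theta$-cut. The estimates can misjudge the sign of $p_v(z)-e^\varepsilon q_v(z)$ only when its absolute value is at most $2e^\varepsilon\xi$. Hence
$$\mathrm{gain}(\mathcal C)\ge\Delta-2e^\varepsilon\xi\cdot\frac4\theta=\Delta-e^\varepsilon\theta\ge\Delta-e^\varepsilon\rho.$$
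Lemma 4.2 now gives advantage at least $\theta(\Delta-3e^\varepsilon\rho)\ge\theta\Delta/2$. The size bound follows because $1/s\le1/\theta$. ∎

We can now state our main theorem.

**Theorem 4.4.** *Let $M$ be an efficient mechanism that is $\varepsilon$-CDP for bias $\gamma$.*

1. *If $\gamma\in(0,1)$ is constant and $\varepsilon=O(\log\kappa)$, then $M$ is $\varepsilon$-SDP for every constant bias $\gamma_0<\gamma$. In particular, $M$ is $(\varepsilon,\mathrm{negl})$-differentially private under uniform coins.*
2. *If $\gamma=\Omega(1/\log\kappa)$ and $\varepsilon=O(1)$, then $M$ is $(\varepsilon,o(1))$-differentially private under uniform coins.*

*Proof.* Suppose item 1 fails. Then there are a polynomial $S$ and a constant $c$ such that, for infinitely many $\kappa$, some neighbors have defect at least $\Delta=\kappa^{-c}$ under a member of $\mathcal{SV}(\gamma_0,S(\kappa))$. Here $s$ is constant. Suppose instead that item 2 fails. Then the same holds with $\gamma_0=0$, a constant $\Delta>0$, and $1/s=O(\log\kappa)$.

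In both cases, the parameter $\theta$ of Theorem 4.3 is inverse polynomial. We obtain polynomial-size attacks with inverse-polynomial advantage for infinitely many $\kappa$, a contradiction. ∎

Statistical privacy trivially implies computational privacy. So for $\varepsilon=O(\log\kappa)$ and any constant $\gamma^*\in(0,1]$, an efficient mechanism is $\varepsilon$-CDP for all constant biases below $\gamma^*$ *if and only if* it is $\varepsilon$-SDP for all of them.

**Corollary 4.5.** *Let $M(b;r)$ be the public key together with an encryption of the bit $b$ in a perfectly correct public-key scheme, or a commitment to $b$ in a perfectly binding non-interactive scheme. Suppose that all coins are read from $r$. Then $M$ is not $\varepsilon$-CDP for any constant bias $\gamma>0$ and any $\varepsilon=O(\log\kappa)$.*

*Proof.* The outputs on $0$ and $1$ have disjoint supports, so the defect is $1$. Apply Theorem 4.4. ∎

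## 5 Publishing a Prefix of the Coins

Theorem 4.4 says nothing about mechanisms that are already statistically private, such as a one-time pad. Lemma 4.2 constrains these too. Roughly, their privacy can rest on only logarithmically many bits of uncertainty about the output.

In this section $\mathsf R=\mathsf U$, and we write $p^D_v(z)=\mathsf U[M(D;r)=z\mid v]$.

**Theorem 5.1.** *Let $M$ be efficient and $\varepsilon$-CDP for a constant bias $\gamma>0$, with $\varepsilon=O(\log\kappa)$. For every inverse polynomial $\delta\le1$, there are an inverse polynomial $\mu$ and a randomized rule, not necessarily efficient, that maps $(D,r)$ to a value $V$, which is a prefix of $r$ or $\bot$. For all large $\kappa$, with $r$ uniform and $Z=M(D;r)$:*

1. *the mechanism $D\mapsto(V,Z)$ is $(4\varepsilon,\delta)$-differentially private;*
2. *for every $D$, with probability at least $1-\delta$ we have $V\ne\bot$ and $p^D_V(Z)\ge\mu$;*
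3. *given $V=v\ne\bot$ and $Z=z$, the tape is uniform on $\{r\succeq v:M(D;r)=z\}$.*

Stopping when $p_v^D(Z)$ first crosses a fixed threshold need not be private, because the stopping point can change abruptly with $D$. We use a running sum and a heavy-tailed random threshold instead.

*Proof.* Put $\eta=\delta/10$, $s=\gamma/2$ and $a=e^{\varepsilon+\eta}$. Let $\theta$ be the largest power of two with $((N+3)\theta)^s\le\eta^2e^{-\varepsilon}/16$. Set
$$\theta_0=\frac\theta{4a},\qquad\lambda=\eta\theta_0,\qquad\mu=\frac{\eta\lambda}{N+1},\qquad\beta=\eta\mu.$$
These four quantities and $\theta$ are inverse polynomial.

By Lemma 4.2, a $\theta$-cut with gain above $\eta^2/4$ yields an attack with advantage at least $\theta\eta^2/8$. So, for any fixed polynomial size bound and all large $\kappa$,
$$\text{every $\theta$-cut of that size, for any ordered pair of neighbors, has gain at most }\eta^2/4.\tag{5.1}$$

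**The rule.** Write $p_u=p_u^D(z)$, where $z=M(D;r)$. Draw $\tau>0$ with $\Pr[\tau\le t]=t/(t+\lambda)$. Let $V$ be the shortest $v\preceq r$ with $\sum_{u\preceq v}p_u\ge\tau$, or $\bot$ if there is none. For $v\preceq r$,
$$\Pr[V=v\mid r]=\frac{\lambda\,p_v}{\big(\lambda+\sum_{u\preceq v}p_u\big)\big(\lambda+\sum_{u\prec v}p_u\big)}.\tag{5.2}$$
This depends on $r$ only through $v$ and $z$, which proves item 3. It also gives
$$\Pr[V=v,\,Z=z]=\frac{2^{-|v|}\,\lambda\,p_v^2}{\big(\lambda+\sum_{u\preceq v}p_u\big)\big(\lambda+\sum_{u\prec v}p_u\big)}.\tag{5.3}$$

We have $\Pr[\tau>\theta_0]\le\eta$. If $\tau\le\theta_0$, then $V\ne\bot$ because $p_r=1$, and every $u\prec V$ has $p_u\le\theta_0$. Also, (5.2) is at most $p_v/\lambda$. So the probability of stopping at a prefix with $p_v<\mu$ is at most $(N+1)\mu/\lambda=\eta$. This proves item 2.

**Unbalanced prefixes are rare.** Fix a neighbor $D'$, and write $q_u=p^{D'}_u(z)$. Call $(u,z)$ *balanced* if
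$$p_u\le aq_u+\beta\quad\text{and}\quad q_u\le ap_u+\beta.$$
Let $\mathcal B$ consist of the unbalanced pairs $(u,z)$ such that, for every $u'\prec u$, the pair $(u',z)$ is balanced and $p_{u'}\le\theta_0$. At such $u'$, both $p_{u'}$ and $q_{u'}$ are at most $a\theta_0+\beta\le\theta/2$. Each $\mathcal B_z$ is prefix-free. Split $\mathcal B$ into $\mathcal B^1$ and $\mathcal B^2$, according to whether the first or the second inequality fails.

Take estimates with accuracy $\beta/(4a)$. *Flag* a pair $(u,z)$ if $\hat p_u-a\hat q_u>\beta/2$ and $\hat p_{u'}\le3\theta/4$ for all $u'\prec u$. Let $\mathcal C$ contain the flagged pairs that have no flagged proper prefix with the same $z$. Then $\mathcal C$ is a $\theta$-cut of fixed polynomial size.

Every pair in $\mathcal B^1$ is flagged, so it has a prefix in $\mathcal C$. Every pair in $\mathcal C$ has $p_u\ge aq_u$, and hence $p_u-e^\varepsilon q_u\ge(1-e^{-\eta})p_u\ge\eta p_u/2$. By (5.1),
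$$\sum_{\mathcal B^1}2^{-|u|}p_u\le\sum_{\mathcal C}2^{-|u|}p_u\le\frac2\eta\,\mathrm{gain}(\mathcal C)\le\frac\eta2.$$

The same argument with $p$ and $q$ exchanged gives $\sum_{\mathcal B^2}2^{-|u|}q_u\le\eta/2$. On $\mathcal B^2$ we have $p_u<q_u$. So, under $D$, the tape has a prefix in $\mathcal B_Z$ with probability at most $\eta$.

**Privacy.** Call $(v,z)$ *good* if $p_v\ge\mu$ and $(u,z)$ is balanced for every $u\preceq v$. If $\tau\le\theta_0$ and some prefix of $V$ is unbalanced, then the shortest such prefix lies in $\mathcal B_Z$. Thus, under $D$, the pair $(V,Z)$ is good with probability at least $1-3\eta$.

For a good pair, $\beta\le\eta p_v$, so $p_v\le aq_v/(1-\eta)$. Moreover, summing over either $u\preceq v$ or $u\prec v$,
$$\lambda+\sum q_u\le(1+\eta^2)\lambda+a\sum p_u\le a\Big(\lambda+\sum p_u\Big).$$
By (5.3), a good pair is at most $a^4/(1-\eta)^2\le e^{4\varepsilon+7\eta}$ times as likely under $D$ as under $D'$.

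Finally, any probability $y$ satisfies $y\le e^{-7\eta}y+7\eta$. So every event $B$ has
$$\Pr_D[B]\le e^{4\varepsilon}\Pr_{D'}[B]+7\eta+3\eta,$$
which proves item 1. ∎

## 6 Lower Bounds for Protocols with Setup

**The Model.** Parties broadcast messages in a fixed order. Each message is an efficiently computable function of the sender's input, the earlier messages, and the *entire* tape $r$. The result is any function of the transcript and $r$.

We view the transcript as a mechanism $M(x;r)$, where $x$ is the concatenation of the inputs and neighbors differ in one bit. We call the protocol $\varepsilon$-CDP if $M$ is. Thus we require privacy only against an efficient eavesdropper, who sees neither the tape nor the result.

Giving every party the whole tape only strengthens the lower bounds. It covers private coins, pre-shared keys, and correlated randomness produced by an efficient dealer from the source. With a uniform tape, one-time pads give exact answers in this model with $\varepsilon=0$.

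For each $r$ and $z$, the *cell* $\mathrm{Cell}(r,z)=\{x:M(x;r)=z\}$ is a product of sets, one for each party. We first show that a typical cell is heavy under some SV distribution on the inputs. Put $c=1/(1+2e^{4\varepsilon})$. Call a distribution *$c$-unpredictable* if all its next-bit probabilities lie in $[c,1-c]$.

**Lemma 6.1.** *Let $M$ be as in Theorem 5.1, with databases $\{0,1\}^n$. Take $V$ and $\mu$ from that theorem with $\delta=1/(3n^2)$, and let the database $X$ be uniform. For large $\kappa$, there are $c$-unpredictable distributions $\mathsf P_{v,z}$ on $\{0,1\}^n$ such that, for any sets $B(r,v,z)\subseteq\mathrm{Cell}(r,z)$,*
$$\Pr\big[V=\bot\text{ or }X\in B(r,V,Z)\big]\le\frac1n+\frac1\mu\,\max_{r,v,z}\mathsf P_{v,z}[B(r,v,z)].$$

*Proof.* Let $W=(V,Z)$. Define $\mathsf P_{v,z}$ by clipping to $[c,1-c]$ the next-bit probabilities of $X$ given $W=(v,z)$. Use $1/2$ where they are undefined.

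Fix $i$ and a bit $b$. Let $H$ be the event that $\Pr[X_i=b\mid X_{<i},W]>1-c$. Put $y=\Pr[H,\,X_i=b]$ and $y'=\Pr[H,\,X_i\ne b]$. By the definition of $c$, we have $y\ge2e^{4\varepsilon}y'$. Privacy, averaged over the other coordinates, gives $y\le e^{4\varepsilon}y'+\delta/2$. Hence $y\le\delta$.

So, except with probability $2n\delta$, clipping decreases none of the next-bit probabilities along $X$. Combine this with item 2 of Theorem 5.1. Except with probability $2n\delta+\delta\le1/n$, the outcome $(x,v,z)$ satisfies
$$v\ne\bot,\qquad p_v^x(z)\ge\mu,\qquad\Pr[X=x\mid W=(v,z)]\le\mathsf P_{v,z}[x].$$

For such an outcome, item 3 of Theorem 5.1 gives
$$\Pr[x\in B(r,v,z)\mid x,v,z]\le\frac1\mu\,\mathsf U[x\in B(r,v,z)\mid v].$$
Sum over $x$ with weights $\mathsf P_{v,z}[x]$. The result is at most $1/\mu$ times the average of $\mathsf P_{v,z}[B(r,v,z)]$ over $r\succeq v$. Averaging over $W$ finishes the proof. ∎

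In the next two theorems $\kappa=n$, and $\gamma>0$ and $\varepsilon\ge0$ are arbitrary constants. Hidden constants depend on $\gamma$, on $\varepsilon$, and on the protocol's polynomial size bound. The error bounds hold even when the tape happens to be uniform.

**Theorem 6.2.** *Let $n$ parties hold one bit each, and let their protocol be efficient and $\varepsilon$-CDP for bias $\gamma$. For all large $n$, there is an input $x$ on which the result differs from $\sum_ix_i$ by $\Omega(n/\sqrt{\log n})$ with probability at least $1/3$.*

*Proof.* Nonempty cells are subcubes. For uniform $X$ and $r$, let $d$ be the number of fixed coordinates of $\mathrm{Cell}(r,Z)$. Put $m=\lceil c^{-1}\ln(n/\mu)\rceil=O(\log n)$.

A subcube with at least $m$ fixed coordinates has probability at most $(1-c)^m\le\mu/n$ under any $c$-unpredictable distribution. Apply Lemma 6.1, taking $B$ to be the whole cell if it is such a subcube, and empty otherwise. We get $\Pr[d\ge m]\le2/n$, so $\mathbb E[d]\le m+2$.

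Coordinate $i$ is fixed exactly when flipping $X_i$ changes the transcript. This event does not depend on $X_i$. So the expected numbers of fixed zeros and fixed ones are both $\mathbb E[d]/2$.

Let $\alpha=1/(100\sqrt{m+2})$. Let $X'$ have independent bits of mean $1/2+\alpha$, and put $Z'=M(X';r)$. Passing from $X$ to $X'$ multiplies the probability of a cell by $1+2\alpha$ for each fixed one, and by $1-2\alpha$ for each fixed zero. Therefore
$$\mathrm{KL}\big((r,Z)\,\|\,(r,Z')\big)=-\tfrac12\,\mathbb E[d]\,\ln(1-4\alpha^2)\le4\alpha^2(m+2)=4\cdot10^{-4}.$$
By Pinsker's inequality, $(r,Z)$ and $(r,Z')$ are at statistical distance below $0.02$.

The sums of $X$ and $X'$ are within $\alpha n/4$ of their means with probability $1-o(1)$. Suppose that on every input the error were below $\alpha n/4$ with probability above $2/3$. Then comparing the result with $n/2+\alpha n/2$ would distinguish the two cases with probability gap $1/3-o(1)$, a contradiction. ∎

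**Theorem 6.3.** *Let two parties hold $x,y\in\{0,1\}^n$, and let their protocol be efficient and $\varepsilon$-CDP for bias $\gamma$. For all large $n$, on uniform inputs the result differs from $\langle x,y\rangle=\sum_ix_iy_i$ by $\Omega(\sqrt{n/\log n})$ with probability at least $1/3$.*

Without setup, a bound of this kind follows from Theorem 4.4 and the statistical lower bounds of [MMP+10, HMST22]. With setup, those statistical bounds do not hold, and we use Lemma 6.1 instead. The proof is in Appendix A.

## 7 The Limits of the Attack

We now show that the conditions on $\gamma$ in Theorem 4.4 are optimal. In this section only, we assume an *exponentially secure pseudorandom generator*. This is a polynomial-time $G:\{0,1\}^k\to\{0,1\}^{3k}$ with a constant $b>0$ such that, for large $k$, circuits of size $2^{bk}$ distinguish its output from uniform with probability gap at most $2^{-bk}$.

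**Proposition 7.1.** *Assume such a generator, and fix $\varepsilon\in(0,1]$. The following mechanisms on one-bit databases exist. Defects are measured under uniform coins.*

1. *For every $\gamma\le1/2$ and large $k$: a mechanism of size $\mathrm{poly}(k)$ with defect at least $2^{-O(1+\gamma k)}$, against which every $\gamma$-attack of size $2^{bk-1}$ has advantage at most $2^{-bk}$.*
2. *For every $\gamma=o(1)$: an efficient mechanism that is $\varepsilon$-CDP for bias $\gamma$ and has defect at least $\kappa^{-o(1)}$.*
3. *For every $\gamma=o(1/\log\kappa)$: an efficient mechanism that is $\varepsilon$-CDP for bias $\gamma$ and has defect $1$.*

By item 1, the exponent $1/s=2/\gamma$ in Theorem 4.3, for uniform coins, is optimal up to a constant factor.

*Proof.* As in Naor's commitment [Nao91], fix a string $a\in\{0,1\}^{3k}$ that is not the XOR of two outputs of $G$. The tape is a seed $\sigma\in\{0,1\}^k$ followed by $j$ further bits. Output $G(\sigma)\oplus a$ if the database is $1$ and these $j$ bits are all zero. Otherwise output $G(\sigma)$. The complement of the range of $G$ witnesses defect at least $2^{-j}$.

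Put $\Gamma=\frac{1+\gamma}{1-\gamma}$. Fix a $\gamma$-attack $(\mathsf R,A)$ of size $2^{bk-1}$, and let
$$y_0=\mathsf R[G(\sigma)\in A],\qquad y_1=\mathsf R[G(\sigma)\oplus a\in A].$$
For a uniform seed, these probabilities differ by at most $2\cdot2^{-bk}$. Under $\mathsf R$, each seed has between $(1-\gamma)^k$ and $(1+\gamma)^k$ times its uniform probability. Hence
$$y_1\le\Gamma^k\big(y_0+2\cdot2^{-bk}\big),\tag{7.1}$$
and the same holds with $y_0$ and $y_1$ exchanged.

For item 3, take $j=0$, and take $k\le\kappa$ with $k=\omega(\log\kappa)$ and $\gamma k=o(1)$. Then $\Gamma^k\to1$, and (7.1) gives the claim.

For item 1, let $\pi=(\frac{1+\gamma}2)^j$, and take the least $j$ with $\pi\Gamma^k\le\varepsilon/2$. Then $j=O(1+\gamma k)$. Given any seed, the last $j$ bits are all zero with probability at most $\pi$. On database $0$, the test accepts with probability $y_0$. On database $1$, it accepts with probability at least $(1-\pi)y_0\ge e^{-\varepsilon}y_0$. By (7.1), it accepts with probability at most $y_0+\pi y_1\le e^\varepsilon y_0+2^{-bk}$.

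Item 2 follows from item 1 by taking $k\le\kappa$ with $k=\omega(\log\kappa)$ and $\gamma k=o(\log\kappa)$. ∎

## A Proofs

### A.1 A Moment Bound

We need a weighted form of the moment bound of [MMP+10].

**Lemma A.1.** *Let $\mathsf P$ be $c$-unpredictable on $\{0,1\}^n$. Let $\zeta\in\mathbb C$ have modulus $1$, and put $\varphi=1-c|1-\zeta|^2/8$. For every $f:\{0,1\}^n\to\mathbb C$ and $t\ge1$,*
$$\sum_{y\in\{0,1\}^n}\Big|\mathbb E_{x\leftarrow\mathsf P}\big[f(x)\zeta^{\langle x,y\rangle}\big]\Big|^{2t}\le(1+\varphi^t)^n\;\mathbb E_{\mathsf P}\big[|f|^{2t}\big].$$

*Proof.* We use induction on $n$. The case $n=0$ is an equality.

Let $\pi_0,\pi_1$ be the probabilities of the first bit, so $\pi_0\pi_1\ge c/2$. Fix $y_2,\dots,y_n$, and put
$$a_b=\mathbb E\big[f(x)\zeta^{\sum_{i\ge2}x_iy_i}\mid x_1=b\big],\qquad Q=\pi_0|a_0|^2+\pi_1|a_1|^2.$$
The squared moduli for $y_1=0$ and $y_1=1$ are, respectively,
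$$Q-\pi_0\pi_1|a_0-a_1|^2\quad\text{and}\quad Q-\pi_0\pi_1|a_0-\zeta a_1|^2.$$
By the triangle inequality,
$$|a_0-a_1|+|a_0-\zeta a_1|\ge|1-\zeta|\max(|a_0|,|a_1|)\ge|1-\zeta|\sqrt Q.$$
So one squared modulus is at most $\varphi Q$, and the other is at most $Q$. By convexity, their $t$-th powers sum to at most
$$(1+\varphi^t)\big(\pi_0|a_0|^{2t}+\pi_1|a_1|^{2t}\big).$$
Sum over $y_2,\dots,y_n$, and apply the induction hypothesis to both conditional distributions. ∎

### A.2 Proof of Theorem 6.3

Let $(X,Y)$ be uniform. Apply Lemma 6.1 to the $2n$-bit database, with $X$ first. Let $\mathsf P'_{v,z}$ be the marginal of $\mathsf P_{v,z}$ on the first $n$ bits, which is also $c$-unpredictable. Put $K=n/\mu=\mathrm{poly}(n)$.

**Typical cells.** Each nonempty cell is a rectangle $I\times J$. We define $B(r,v,z)$ in two cases.

- If $|J|\le2^{cn}$, it is the whole cell. Its $\mathsf P_{v,z}$-probability is at most $|J|(1-c)^n\le(2/e)^{cn}$.
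- Otherwise, it consists of the pairs $(x,y)$ in the cell with $\mathsf P'_{v,z}[x]<1/(K|I|)$. Its probability is at most $1/K$.

Let $I^*$ be the set of $x\in I$ with $\mathsf P'_{v,z}[x]\ge1/(K|I|)$ for some $v\preceq r$. This set depends only on $(r,z)$. By Lemma 6.1, for large $n$,
$$\Pr\big[\,|J|>2^{cn}\text{ and }X\in I^*\big]\ge1-2/n.\tag{A.1}$$

**Fourier coefficients.** Condition on $r$ and $Z=z$, where $|J|>2^{cn}$. Then $(X,Y)$ is uniform on $I\times J$. Partition $I^*$ into at most $N+1$ sets $I_v$, according to the shortest witnessing prefix $v$. For each $v$, put
$$f_v(x)=\frac{\mathbf 1_{x\in I_v}}{|I|\,\mathsf P'_{v,z}[x]}\le K.$$

Let $m=\lfloor\alpha\sqrt{n/\log n}\rfloor$ for a small constant $\alpha>0$, and let $\zeta\ne1$ be an $m$-th root of unity. Then $|1-\zeta|\ge4/m$, so $\varphi\le1-2c/m^2$. Take $t=\lceil\frac{m^2}{2c}\ln\frac4c\rceil$. Then $\varphi^t\le c/4$, and hence $(1+\varphi^t)^n\le2^{cn/2}$.

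By Hölder's inequality over $y\in J$ and Lemma A.1,
$$\Big|\mathbb E\big[\mathbf 1_{X\in I_v}\zeta^{\langle X,Y\rangle}\big]\Big|\le\bigg(\frac1{|J|}\sum_y\Big|\mathbb E_{x\leftarrow\mathsf P'_{v,z}}\big[f_v(x)\zeta^{\langle x,y\rangle}\big]\Big|^{2t}\bigg)^{1/(2t)}\le K\,2^{-cn/(4t)}.$$
We have $t=O(\alpha^2n/\log n)$, while $K$ and $N$ are polynomial in $n$. So for small enough $\alpha$ and large $n$, the right side is at most $1/(n(N+1))$.

**Conclusion.** Sum over $v$ and apply Fourier inversion modulo $m$. For every residue $j$,
$$\Pr\big[X\in I^*,\ \langle X,Y\rangle\equiv j\pmod m\ \big|\ r,z\big]\le\frac1m+\frac1n.$$
The protocol's result is determined by $(r,z)$, and at most $m/2+1$ integers lie within $m/4$ of it. Together with (A.1), this shows that the error is at most $m/4$ with probability at most
$$\Big(\frac m2+1\Big)\Big(\frac1m+\frac1n\Big)+\frac2n=\frac12+o(1).$$
Thus, for large $n$, the error exceeds $m/4=\Omega(\sqrt{n/\log n})$ with probability at least $1/3$. ∎
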